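\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\M}{\mathcal{M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Short Proof of the Power of Kernel Two-Sample Tests\\ on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cheng and Xie on the finite-sample level and power of a kernel two-sample test, for densities that are H\"older of order $0<\beta\le2$ on a compact submanifold of Euclidean space. The original proof expands the kernel integral to second order in the bandwidth. We show that no expansion is needed. In normal coordinates, the minimum of the kernel weight and its reflection is an even function that carries almost all of the mass. Evenness handles this part for every $\beta$, and one Cauchy--Schwarz inequality handles the rest. A single exponential moment then controls the empirical statistic. The test, its threshold and the sample size condition are unchanged, and the constants do not involve the ambient dimension. The kernel need not be differentiable, and the argument extends to kernels with jumps.
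\end{abstract}

\section{Introduction}

In two-sample testing, one observes independent samples in $\R^m$,
\[
x_1,\dots,x_{n_X}\sim p,\qquad y_1,\dots,y_{n_Y}\sim q,
\]
and must decide between $H_0:p=q$ and $H_1:p\ne q$. A widely used statistic is the kernel Maximum Mean Discrepancy (MMD) \cite{Gretton}. For densities on Euclidean space, the power of the MMD test with a small bandwidth $\gamma$ is well understood through Fourier analysis \cite{LY,Schrab,HS}. The rates deteriorate as the dimension grows.

High-dimensional data often lie on a manifold $\M$ of small dimension $d$. In that setting, Cheng and Xie \cite[Theorem 3.5]{CX} proved a finite-sample guarantee that involves $d$ instead of $m$, even when the kernel is not positive semi-definite. With $n=n_X+n_Y$ and $\Delta_2=\int_\M(p-q)^2dV$, it says roughly that the test separates two $\beta$-H\"older densities once $\gamma^\beta\lesssim\Delta_2^{1/2}$ and $\gamma^dn\gtrsim\Delta_2^{-2}$.

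Their proof, the only one we know of, rests on a pointwise expansion of the kernel integral in the manner of Coifman and Lafon \cite{CL}. The integral is truncated at a radius of order $\gamma\sqrt{\log(1/\gamma)}$ and moved to the tangent plane. Then the distance, the volume form, the kernel and the density are each expanded. This precision is needed because a pointwise error $\varepsilon$ contributes about $\varepsilon\Delta_2^{1/2}$ to the normalized population statistic, whose main term has order $\Delta_2$. For $\beta=2$ one must therefore reach $\varepsilon=O(\gamma^2)$. This suggests the following question.

\begin{question}
Can the power guarantee be proved, for all $0<\beta\le 2$, without expanding the kernel integral?
\end{question}

We show that it can. Let $w_x(v)$ be the rescaled kernel in normal coordinates at $x$, Jacobian included, and set
\[
\bar w_x(v)=\min\{w_x(v),\,w_x(-v)\}.
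\]
The function $\bar w_x$ is exactly even, so averaging $p-q$ against it produces only second differences, which the H\"older condition bounds. The remainder $w_x-\bar w_x$ lies between zero and a symmetric kernel. If its mass is at most $\varepsilon$, it contributes $O(\sqrt\varepsilon\,\Delta_2)$ by Cauchy--Schwarz. This error is \emph{proportional to the main term}, so a small constant $\varepsilon$ is enough, and dominated convergence supplies one. The proof uses no truncation, no second-order geometric estimate and no derivative of the kernel. It invokes no result of \cite{CX}.

The ingredients have precedents. Kim, Kim and Lee \cite{KKL} split the volume measure into symmetric and antisymmetric parts under geodesic reflection, in their study of nonlocal operators. The minimum of two densities is the familiar common part in a maximal coupling, and the bound on the remainder is Schur's test \cite{Schur}. Burago, Ivanov and Kurylev \cite{BIK} use quadratic forms in place of pointwise expansions to estimate graph Laplacians. Wu and Wu \cite{WW} bound the bias of density estimators on manifolds with irregular kernels, for H\"older exponents at most one. Our contribution is the use of the even minorant $\bar w_x$ to remove the expansion from the power analysis. For concentration we claim no new idea. We use Hoeffding's averaging over permutations \cite{Hoeffding} with a variance bound, as \cite{CX} does. We apply it once, to the four-term kernel of \cite{Gretton}, rather than to three sums separately.

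Section \ref{sec:prelim} fixes notation and recalls the textbook geometry we use. Section \ref{sec:theory} states the steps of the argument and the theorem. Section \ref{sec:ext} treats kernels with jumps, and Section \ref{sec:disc} discusses the scope of the method. The proofs are in Appendix \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{The kernel statistic and the test}

For a function $h$ on $[0,\infty)$ and a bandwidth $\gamma>0$, let $K_\gamma(x,y)=h(\|x-y\|^2/\gamma^2)$, where $\|\cdot\|$ is the norm of $\R^m$. The test statistic is
\[
\widehat T=\frac1{n_X^2}\sum_{i,i'}K_\gamma(x_i,x_{i'})+\frac1{n_Y^2}\sum_{j,j'}K_\gamma(y_j,y_{j'})-\frac2{n_Xn_Y}\sum_{i,j}K_\gamma(x_i,y_j).
\]
The test rejects $H_0$ when $\widehat T>t_{\rm thres}$. It has level $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ under $H_0$. Its power is the probability of rejection under $H_1$.

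\subsection{Riemannian manifold and normal coordinates}

Let $\M\subset\R^m$ be a compact connected smooth submanifold without boundary, with geodesic distance $d_\M$ and volume measure $dV$. Let $\Omega_x$ be the set of $v\in T_x\M$ for which the geodesic $t\mapsto\exp_x(tv)$, $t\geq 0$, remains minimizing beyond $t=1$. We use the following standard facts \cite[Chapter 10]{Lee}. For $v\in\Omega_x$, this geodesic is the unique shortest path from $x$ to $\exp_xv$. The sets $\Omega_x$ together form an open neighborhood of the zero section of $T\M$. The map $\exp_x$ is a diffeomorphism from $\Omega_x$ onto the complement of a null set, the cut locus of $x$.

Let $J_x$ be the absolute Jacobian determinant of $\exp_x$ on $\Omega_x$, and zero elsewhere. For bounded measurable $g$, a change of variables gives
\begin{equation}\label{eq:cov}
\int_\M g\,dV=\int_{T_x\M}g(\exp_xv)\,J_x(v)\,dv.
\end{equation}
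There is a constant $\kappa=\kappa(\M)\ge1$ such that, for all $x,y\in\M$ and $v\in T_x\M$,
\begin{equation}\label{eq:kappa}
\|\exp_xv-x-v\|\le\kappa\|v\|^2,\quad
d_\M(x,y)\le\kappa\|x-y\|,\quad
J_x(v)\le\kappa,\quad
|J_x(v)-1|\le\kappa\|v\|.
\end{equation}
The first bound holds because unit-speed geodesics have bounded acceleration in $\R^m$. The second follows from the first when $d_\M(x,y)$ is small, and from compactness otherwise. The last two hold because the Jacobian is bounded on the compact set $\{\|v\|\le{\rm diam}\,\M\}$, is smooth near $v=0$, and equals $1$ at $v=0$.

\subsection{H\"older classes}

We use the definition in \cite{CX}. For $0<\beta\le1$, the H\"older constant $L_f$ is the least $L$ such that $|f(x)-f(y)|\le L\,d_\M(x,y)^\beta$ for all $x,y$. For $1<\beta\le2$ and $f\in C^1(\M)$, it is
\[
L_f=\|\nabla f\|_\infty+\sup_{x\ne y}\frac{\|\nabla f(x)-\nabla f(y)\|}{d_\M(x,y)^{\beta-1}},
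\]
where gradients are compared by parallel transport along a shortest geodesic. The class $\mathcal H^\beta(\M)$ consists of the functions with $L_f<\infty$. We need just one consequence:
\begin{equation}\label{eq:second}
\left|\frac{f(\exp_xv)+f(\exp_x(-v))}2-f(x)\right|\le L_f\|v\|^\beta
\qquad\text{whenever } v,-v\in\Omega_x.
\end{equation}
For $\beta\le1$ this is immediate. For $\beta>1$, put $\phi(t)=f(\exp_x(tv))$. The velocity of a geodesic is parallel, so $|\phi'(t)-\phi'(0)|\le L_f\|v\|^\beta$ for $|t|\le1$. The left side of \eqref{eq:second} equals $\frac12|\int_0^1(\phi'(t)-\phi'(-t))\,dt|$, and the bound follows.

\section{Properties of the kernel test on a manifold}\label{sec:theory}

\subsection{Assumptions on the data and the kernel}

\begin{assumption}[Manifold]\label{as:M}
$\M$ is a compact connected $C^\infty$ submanifold of $\R^m$ of dimension $d$, without boundary and with the induced metric.
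\end{assumption}

\begin{assumption}[Densities]\label{as:p}
The densities $p,q$ with respect to $dV$ belong to $\mathcal H^\beta(\M)$ for some $0<\beta\le2$. They satisfy $L_p,L_q\le L_\rho$ and $0\le p,q\le\rho_{\max}$.
\end{assumption}

\begin{assumption}[Kernel]\label{as:h}
The function $h$ is continuous and not identically zero, and $0\le h(\xi)\le e^{-a\xi}$ on $[0,\infty)$ for some $a>0$.
\end{assumption}

These are the assumptions of \cite{CX}, except that we do not require $h'$ to exist or to decay. Define
\[
m_0[h]=\int_{\R^d}h(\|v\|^2)\,dv>0,\qquad \nu=(m_0[h^2]+1)\,\rho_{\max},
\]
and write $m_0$ for $m_0[h]$. We also keep the balancing condition of \cite{CX}: for some $\rho_X\in(0,1)$,
\begin{equation}\label{eq:balance}
n_X-1\ge0.9\rho_Xn,\qquad n_Y-1\ge0.9(1-\rho_X)n.
\end{equation}
Set $c=0.9\min\{\rho_X,1-\rho_X\}$, so that $\min\{n_X,n_Y\}-1\ge cn$.

\subsection{The even minorant and the population statistic}

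For $v\in T_x\M$, define
\[
w_x(v)=K_\gamma\big(x,\exp_x(\gamma v)\big)\,J_x(\gamma v),\qquad
\bar w_x(v)=\min\{w_x(v),w_x(-v)\}.
\]
By \eqref{eq:cov}, we have the exact formula
\begin{equation}\label{eq:w}
\gamma^{-d}\int_\M K_\gamma(x,y)g(y)\,dV(y)=\int_{T_x\M}w_x(v)\,g(\exp_x(\gamma v))\,dv.
\end{equation}
Where $w_x(v)\ne0$, we have $d_\M(x,\exp_x(\gamma v))=\gamma\|v\|$. Hence the two middle bounds in \eqref{eq:kappa} give
\begin{equation}\label{eq:G}
0\le\bar w_x(v)\le w_x(v)\le G(v):=\kappa\, e^{-a\|v\|^2/\kappa^2}.
\end{equation}
The first lemma concerns total masses only and does not involve the densities.

\begin{lemma}[Mass of the kernel]\label{lem:mass}
Under Assumptions \ref{as:M} and \ref{as:h}, there is $\gamma_*\in(0,1]$, depending only on $(d,\kappa,h)$, such that for all $0<\gamma<\gamma_*$ and $x\in\M$,
\begin{gather}
0.999\,m_0\le\int\bar w_x\,dv\le\int w_x\,dv\le1.001\,m_0,\label{eq:mass}\\
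\int_\M K_\gamma(x,y)^2\,dV(y)\le(m_0[h^2]+1)\,\gamma^d.\label{eq:mass2}
\end{gather}
\end{lemma}

With $f=p-q$, the population statistic and the squared $L^2$ divergence are
\[
T=\int_\M\int_\M K_\gamma(x,y)f(x)f(y)\,dV(x)\,dV(y),\qquad \Delta_2=\int_\M f^2\,dV.
\]
Under $H_0$ we have $T=0$. Under $H_1$ a lower bound on $T$ is all that the test requires.

\begin{lemma}[Lower bound on $T$]\label{lem:T}
Under Assumptions \ref{as:M}--\ref{as:h}, for $0<\gamma<\gamma_*$,
\[
\gamma^{-d}T\ge0.95\,m_0\Delta_2-\tfrac12C_*L_\rho\gamma^\beta\Delta_2^{1/2},
\qquad C_*:=4\,\Vol(\M)^{1/2}\int_{\R^d}(1+\|v\|^2)\,G(v)\,dv.
\]
\end{lemma}

\subsection{Deviation of $\widehat T$ from $T$}

For $\lambda>0$, write
\[
t(\lambda)=\frac2{cn}+4\lambda\sqrt{\frac{\nu\gamma^d}{cn}}.
\]

\begin{proposition}[Tails of $\widehat T-T$]\label{prop:dev}
Under Assumptions \ref{as:M}--\ref{as:h} and \eqref{eq:balance}, let $0<\gamma<\gamma_*$ and $0<\lambda\le3\sqrt{c\nu\gamma^dn}$. Then, for each choice of sign,
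\[
\Pr\big[\pm(\widehat T-T)\ge t(\lambda)\big]\le e^{-\lambda^2/8}.
\]
\end{proposition}

\subsection{Level and power of the test}

\begin{theorem}[Level and power]\label{thm:power}
Suppose that Assumptions \ref{as:M}--\ref{as:h} and \eqref{eq:balance} hold, and that $\Delta_2>0$ under $H_1$. Let $0<\alpha<1$, $\lambda_1=\sqrt{8\log(3/\alpha)}$, $\lambda_2>0$ and $t_{\rm thres}=t(\lambda_1)$. If
\begin{equation}\label{eq:cond-gamma}
0<\gamma<\gamma_*,\qquad C_*L_\rho\gamma^\beta<0.1\,m_0\Delta_2^{1/2},
\end{equation}
and
\begin{equation}\label{eq:cond-n}
\gamma^dn>\max\left\{\frac1{c\nu}\left(\frac{\max\{\lambda_1,\lambda_2\}}3\right)^2,\
\frac{10}{c\,m_0\Delta_2},\
\frac\nu c\left(\frac{8(\lambda_1+\lambda_2)}{m_0\Delta_2}\right)^2\right\},
\end{equation}
then
\[
\Pr[\widehat T>t_{\rm thres}\mid H_0]\le\alpha/3,\qquad
\Pr[\widehat T\le t_{\rm thres}\mid H_1]\le e^{-\lambda_2^2/8}.
\]
\end{theorem}

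This contains \cite[Theorem 3.5]{CX}. The threshold and condition \eqref{eq:cond-n} are the same as there, and the error bounds there are $\alpha$ and $3e^{-\lambda_2^2/8}$. In place of \eqref{eq:cond-gamma}, that theorem assumes
\[
\gamma<\min\{1,\gamma_0,(C_1^{(2)})^{-1/2}\},\qquad
\tilde C_1(L_\rho+\rho_{\max})\gamma^\beta<0.1\,m_0\Delta_2^{1/2}.
\]
Here $\gamma_0$ depends on $\M$, while $C_1^{(2)}$ and $\tilde C_1$ are unspecified, sufficiently large constants depending on $(\M,h)$. For any $\gamma_0$, any $C_1^{(2)}\ge\gamma_*^{-2}$ and any $\tilde C_1\ge C_*$, these hypotheses imply \eqref{eq:cond-gamma}.

\begin{remark}[Dependence of the constants]\label{rk:const}
The constants $\gamma_*$ and $C_*$ depend only on $d$, $h$, $\kappa$ and $\Vol(\M)$. Moreover, $\kappa$ can be chosen in terms of $d$, a lower bound on the reach of $\M$, and an upper bound on its volume. Thus, as in \cite{CX}, the ambient dimension $m$ plays no role.
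\end{remark}

The detection rate of \cite[Corollary 3.6]{CX} follows. Below, $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants.

\begin{corollary}[Detection rate]\label{cor:rate}
Under Assumptions \ref{as:M}--\ref{as:h} and \eqref{eq:balance}, let $\gamma\asymp n^{-1/(d+4\beta)}$. There is a constant $c_3$, depending on $L_\rho,\rho_{\max},\rho_X,\beta,\M,h$ and the constants in this scaling, with the following property. If $0<\alpha<1/2$, $0<\epsilon<1$ and
\[
\Delta_2>c_3\Big(\log\frac1\alpha+\log\frac1\epsilon\Big)^{1/2}n^{-2\beta/(d+4\beta)},
\]
then for large $n$ the test has level $\alpha$ and power at least $1-\epsilon$. In particular, the power tends to $1$ if $\Delta_2\,n^{2\beta/(d+4\beta)}\to\infty$.
\end{corollary}

\section{Extension to kernels with jumps}\label{sec:ext}

The regularity of $h$ enters only through dominated convergence, which ignores null sets. This gives the following extension.

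\begin{theorem}\label{thm:jump}
Theorem \ref{thm:power} and Corollary \ref{cor:rate} remain true for every Borel function $h$ that is continuous at almost every point and satisfies $0\le h(\xi)\le e^{-a\xi}$ and $m_0[h]>0$.
\end{theorem}

An example is $h=e^{-1}\mathbf 1_{[0,2)}$, with $a=1/2$. The factor $e^{-1}$ only rescales $\widehat T$. This is therefore the indicator kernel, which falls outside the assumptions of \cite{CX} and whose power is observed numerically in \cite[Section 5.3]{CX}.

\section{Discussion}\label{sec:disc}

The proof is short because it establishes only what the test uses, namely that $\gamma^{-d}T$ is at least a fixed fraction of $m_0\Delta_2$. It does not recover the pointwise expansion \cite[Lemma 3.1]{CX}. Such expansions remain the appropriate tool for density estimation and kernel smoothing; see, for example, \cite{BP}.

We have not revisited the extensions in \cite[Section 4]{CX} to manifolds with boundary and to noisy data. We have also kept the threshold of \cite{CX}, and with it their detection rate, which is slower than the Euclidean minimax rate $n^{-4\beta/(d+4\beta)}$ of \cite{LY}. Lemma \ref{lem:T} does not depend on how the test is calibrated, so it could also be combined with sharper deviation bounds.

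\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Lemma \ref{lem:mass}]
The function $r\mapsto h(r^2)$ is continuous and vanishes at infinity, so its modulus of continuity $\omega$ satisfies $\omega(0+)=0$. By \eqref{eq:kappa}, the number $\|\exp_x(\gamma v)-x\|/\gamma$ is within $\kappa\gamma\|v\|^2$ of $\|v\|$, and $J_x(\gamma v)$ is within $\kappa\gamma\|v\|$ of $1$. Also $h\le1$, and both $w_x(v)$ and $h(\|v\|^2)$ lie in $[0,G(v)]$. Therefore
\begin{equation}\label{eq:eta}
\big|w_x(v)-h(\|v\|^2)\big|\le\min\big\{\omega(\kappa\gamma\|v\|^2)+\kappa\gamma\|v\|,\ G(v)\big\}.
\end{equation}
The right side and $h(\|v\|^2)$ are even in $v$, so \eqref{eq:eta} also holds with $\bar w_x$ in place of $w_x$. By dominated convergence, the integral of the right side tends to $0$ as $\gamma\to0$. This integral depends only on $(d,\kappa,h,\gamma)$. Thus $\int w_x\,dv$ and $\int\bar w_x\,dv$ tend to $m_0$ uniformly in $x$, which gives \eqref{eq:mass}. The kernel $h^2$ also satisfies Assumption \ref{as:h}. The same limit for $h^2$, together with \eqref{eq:w} for $g=1$, gives \eqref{eq:mass2}.
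\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:T}]
Write $y=\exp_x(\gamma v)$, and let $\iint$ denote integration against $dv\,dV(x)$. By \eqref{eq:w},
\[
\gamma^{-d}T=\iint\bar w_x(v)f(x)f(y)+\iint(w_x-\bar w_x)(v)f(x)f(y)=:I_1+I_2.
\]

\emph{The even part.} Since $\bar w_x$ is even, we may replace $f(y)$ in $I_1$ by the average of $f(\exp_x(\gamma v))$ and $f(\exp_x(-\gamma v))$. Where $\bar w_x(v)\ne0$, both $\gamma v$ and $-\gamma v$ lie in $\Omega_x$. By \eqref{eq:second}, the average is then within $2L_\rho\gamma^\beta\|v\|^\beta$ of $f(x)$. Hence \eqref{eq:mass} and \eqref{eq:G} give
\[
I_1\ge0.999\,m_0\Delta_2-2L_\rho\gamma^\beta\int_\M|f|\,dV\int_{\R^d}\|v\|^\beta G(v)\,dv
\ge0.999\,m_0\Delta_2-\tfrac12C_*L_\rho\gamma^\beta\Delta_2^{1/2}.
\]
The last step uses $\int|f|\,dV\le\Vol(\M)^{1/2}\Delta_2^{1/2}$ and $\|v\|^\beta\le1+\|v\|^2$.

\emph{The remainder.} Since $0\le w_x-\bar w_x\le w_x$, Cauchy--Schwarz gives
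\[
I_2^2\le\iint(w_x-\bar w_x)(v)f(x)^2\ \cdot\ \iint w_x(v)f(y)^2.
\]
The first factor is at most $0.002\,m_0\Delta_2$ by \eqref{eq:mass}. By \eqref{eq:w} and the symmetry of $K_\gamma$, the second factor equals $\iint w_x(v)f(x)^2$, which is at most $1.001\,m_0\Delta_2$. So $|I_2|\le0.045\,m_0\Delta_2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dev}]
Put $N=cn$, $\sigma^2=\nu\gamma^d$ and $k=\lfloor\min\{n_X,n_Y\}/2\rfloor\ge N/2$. For $1\le i\le k$, let
\[
W_i=\big[K_\gamma(x_{2i-1},x_{2i})+K_\gamma(y_{2i-1},y_{2i})\big]-\big[K_\gamma(x_{2i-1},y_{2i})+K_\gamma(x_{2i},y_{2i-1})\big].
\]
These variables are i.i.d.\ with mean $T$, and $|W_i-T|\le4$. Each of the four terms has second moment at most $\sigma^2$, by \eqref{eq:mass2} and $p,q\le\rho_{\max}$. The two terms in a bracket are independent, so each bracket has variance at most $2\sigma^2$, and ${\rm Var}(W_i)\le8\sigma^2$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $\E e^{s(W_i-T)}\le e^{8s^2\sigma^2}$ for $|s|\le1/4$.

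Let $U$ be the average of $k^{-1}\sum_iW_i$ over all reorderings of the $x$-sample and of the $y$-sample. Reordering preserves the joint law, so by Jensen's inequality
\[
\E e^{sk(U-T)}\le\E e^{s\sum_i(W_i-T)}\le e^{8ks^2\sigma^2},\qquad|s|\le1/4.
\]
Take $s=\pm\lambda/(12\sigma\sqrt N)$, which is allowed because $\lambda\le3\sigma\sqrt N$. Markov's inequality gives
\[
\Pr\left[\pm(U-T)\ge\frac{4\lambda\sigma}{\sqrt N}\right]
\le\exp\left\{-\frac{k\lambda^2}N\Big(\frac13-\frac1{18}\Big)\right\}
\le e^{-5\lambda^2/36}\le e^{-\lambda^2/8}.
\]

It remains to compare $U$ with $\widehat T$. We have $U=U_{XX}+U_{YY}-2U_{XY}$, where the three terms average $K_\gamma$ over the pairs of distinct observations of the indicated types. These averages and $h(0)$ lie in $[0,1]$, so
\[
|\widehat T-U|=\left|\frac{h(0)-U_{XX}}{n_X}+\frac{h(0)-U_{YY}}{n_Y}\right|\le\frac2N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
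By the first term in \eqref{eq:cond-n}, Proposition \ref{prop:dev} applies to both $\lambda_1$ and $\lambda_2$. Under $H_0$ we have $T=0$, so the test rejects with probability at most $e^{-\lambda_1^2/8}=\alpha/3$.

Under $H_1$, put $S=\gamma^dm_0\Delta_2$. Lemma \ref{lem:T} and \eqref{eq:cond-gamma} give $T>0.9S$. The second and third terms in \eqref{eq:cond-n} give
\[
t(\lambda_1)+t(\lambda_2)=\frac4{cn}+4(\lambda_1+\lambda_2)\sqrt{\frac{\nu\gamma^d}{cn}}<0.4S+0.5S<T.
\]
Thus $\widehat T\le t(\lambda_1)$ implies $T-\widehat T\ge t(\lambda_2)$, which has probability at most $e^{-\lambda_2^2/8}$.
\end{proof}

\subsection{Proofs of the complementary statements}

\begin{proof}[Proof of Remark \ref{rk:const}]
Suppose the reach is at least $\tau$. Then the second fundamental form has norm at most $1/\tau$, the sectional curvatures lie in $[-2/\tau^2,1/\tau^2]$, and the injectivity radius is at least $\pi\tau$ \cite[Proposition A.1]{Aamari}. Also $d_\M(x,y)\le2\|x-y\|$ when $\|x-y\|\le\tau/2$ \cite[Proposition 6.3]{NSW}. Let $D$ be the geodesic diameter. The first two bounds in \eqref{eq:kappa} then hold with constants $1/(2\tau)$ and $\max\{2,2D/\tau\}$.

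With $r=\sqrt2\|v\|/\tau$, the Bishop and G\"unther comparison theorems \cite[Chapter 11]{Lee} give $J_x(v)\le(\sinh r/r)^{d-1}$ for all $v$, and $J_x(v)\ge(\sin r/r)^{d-1}$ for $\|v\|\le\tau$. Since $J_x(v)=0$ for $\|v\|>D$, the last two bounds in \eqref{eq:kappa} hold with a constant depending only on $(d,\tau,D)$.

Finally, the lower bound on $J_x$ shows that every open geodesic ball of radius $\tau$ has volume at least $c_d\tau^d$, where $c_d>0$ depends only on $d$. At least $D/(2\tau)$ disjoint such balls can be centered on a minimizing geodesic of length $D$. Hence $D\le2\Vol(\M)/(c_d\tau^{d-1})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Let $r_n=n^{-2\beta/(d+4\beta)}$, $\ell=\log(1/\alpha)+\log(1/\epsilon)>\log2$ and $\lambda_2=\sqrt{8\log(3/\epsilon)}$. Then
\[
\gamma^\beta\asymp r_n^{1/2},\qquad \gamma^dn\asymp r_n^{-2},\qquad(\lambda_1+\lambda_2)^2\le16(\ell+\log9)\le80\,\ell.
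\]
If $c_3$ is large enough, $\Delta_2>c_3\sqrt\ell\,r_n$ implies the second inequality in \eqref{eq:cond-gamma} and the third requirement in \eqref{eq:cond-n}. The other requirements hold for large $n$, because $\gamma\to0$, $\gamma^dn\to\infty$ and $\gamma^dn\Delta_2\to\infty$. Now apply Theorem \ref{thm:power}. The last assertion follows because $\epsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jump}]
Continuity of $h$ was used only to get $m_0>0$, which is now assumed, and in \eqref{eq:eta}. For $v\ne0$, replace $\omega(\kappa\gamma\|v\|^2)$ in \eqref{eq:eta} by the oscillation of $r\mapsto h(r^2)$ on the open interval with center $\|v\|$ and radius $2\kappa\gamma\|v\|^2$. This function of $v$ is radial and lower semicontinuous, hence measurable. It tends to $0$ as $\gamma\to0$ whenever $h$ is continuous at $\|v\|^2$, and so for almost every $v$. Dominated convergence applies as before, to both $h$ and $h^2$.
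\end{proof}

\end{document}
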